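# FriendlyCore Without a Majority: Private Aggregation of Every Dense Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

FriendlyCore (Tsfadia, Cohen, Kaplan, Mansour and Stemmer) turns an algorithm that is private on tightly clustered data into one that is private on all data. It keeps a point only if more than half of the dataset is close to it. We ask whether this majority is needed, and show that it is not. Given at most $N$ points in an arbitrary metric space, we partition them in polynomial time into cores of diameter $O(r\log N)$, so that deleting a point barely changes the distribution of the partition of the others. Every set of $3m$ points of diameter $r$ meets a core of size at least $m$, for any $m$ above a polylogarithmic threshold. Consequently, a private algorithm for one cluster yields, as a black box, a private algorithm that locates all dense clusters, however many there are. The main step is a jointly private single-scale embedding into Euclidean space with optimal distortion. With unbounded running time, we handle arbitrary predicates and lose nothing in the diameter. We apply the results to clusters in $\ell_\infty^d$ and to populations of covariance matrices.

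## 1 Introduction

Many private estimators end with the same step: given points that are close to one another, release a point that is close to them. FriendlyCore [TCK+22] makes this step modular. The designer proves privacy only for well-clustered inputs, and a filter that looks only at pairwise comparisons handles all other inputs.

The filter rests on the fact that two sets of more than $n/2$ elements intersect. On a dataset made of three distant clusters of equal size, it discards everything. This situation is natural in sample and aggregate [NRS07]. Indeed, a failure reported in [TCK+22] occurs because the non-private algorithm alternates between two equally good solutions.

The obvious repairs do not work. If we lower the threshold, the surviving points may form long chains with no canonical place to cut. If we take balls around randomly chosen data points, each cluster is determined by one individual, whose presence may show in the output.

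In this paper we show that a majority is unnecessary. We replace the single core by a private partition into many cores.

### 1.1 Our Framework

Let $f$ be a symmetric and reflexive predicate on a domain $\mathcal X$, and call $x,y$ *friends* if $f(x,y)=1$. As in [TCK+22], a dataset is *$f$-complete* if every two of its elements are friends, and *$f$-friendly* if every two have a common friend in $\mathcal X$. An algorithm is *$f$-friendly DP* if it is private on neighboring datasets whose union is $f$-friendly. In a metric space, $f_r(x,y)=1$ means $\mathrm{dist}(x,y)\le r$.

**Definition 1.1 (informal).** A *partitioner* splits a dataset into *cores*. It is *jointly private* if erasing an element from the output is indistinguishable from erasing it from the input. A partition is *$(m,t)$-gathering* for $f$ if every $f$-complete set of $t$ elements meets a core of size at least $m$.

Thus a gathering partition leaves fewer than $t$ elements of any cluster outside the large cores. Our main result is the following.

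**Theorem 1.2 (Metric spaces, informal).** For every $m\ge\mathrm{polylog}(N/\delta)/\varepsilon^4$ there is a polynomial-time, $(\varepsilon,\delta)$-jointly private partitioner that uses only pairwise distances. With high probability, its cores have diameter $O(r\log(2N/m))$ and its output is $(m,3m)$-gathering for $f_r$.

If running time is not a concern, the logarithm can be moved from the diameter to the size, and no metric is needed.

**Theorem 1.3 (Arbitrary predicates, informal).** For every $f$ there is an $(\varepsilon,\delta)$-jointly private partitioner whose cores are $f$-complete. With high probability, its output is $(m,t)$-gathering for $t=O(m\log N\log(1/\delta)/\varepsilon^2)$.

We then run the friendly algorithm on every core. Since the cores are disjoint, the privacy cost does not grow with their number. Subsampling makes the final dependence on $1/\varepsilon$ linear.

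**Theorem 1.4 (Paradigm, informal).** Let $\mathsf A$ be an algorithm that is $(1/5,\delta/8)$-DP on datasets of diameter $O(r\log N)$ and needs $m\ge\mathrm{polylog}(N/\delta)$ points. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that runs $\mathsf A$ on disjoint cores of diameter $O(r\log N)$. With high probability, every point with at least $12m/\varepsilon$ friends has a friend in a core of size at least $m$.

Here is the idea behind Theorem 1.2. Euclidean space of dimension $O(\log N)$ is easy to partition privately, because it has a public list of polynomially many candidate balls. We therefore embed the data there. Classical embeddings use distances to a few chosen data points, and so depend heavily on those individuals. We instead make every point a landmark of small weight.

The weights form a fractional matching $M$ for an exponentially decaying kernel, and point $i$ is represented by the square root of row $i$. The rows of points in dense regions sum to about one, so these points get nearly unit vectors. The triangle inequality makes nearby rows almost parallel and distant rows almost orthogonal. By symmetry the column sums are bounded too, which limits the total influence of one point on all the others.

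The noise that hides this influence is larger than the signal. We remove it by averaging over friends, using a second fractional matching.

### 1.2 Example Applications

#### 1.2.1 Private Averaging of All Dense Clusters

For points in $\mathbb R^d$ with the $\ell_\infty$ norm, we privately compute a list of centers in polynomial time. Every input point that has $\tilde O(\sqrt d/\varepsilon)$ points within distance $r$ is within $O(r\log N)$ of a center. The rest of the data is arbitrary. Euclidean algorithms lose a factor $\sqrt d$ in the radius here. Private selection from a cover gives the threshold $\tilde O(d/\varepsilon)$ and takes exponential time.

#### 1.2.2 Private Learning of Many Covariance Matrices

Suppose each user holds $\tilde O(d)$ samples from a centered Gaussian of full rank. In polynomial time and with user-level privacy, we recover up to a constant spectral factor every covariance matrix shared by $\tilde O(d/\varepsilon)$ users. No separation or boundedness is assumed. Up to logarithmic factors, this is what [AL22, TCK+22] need when all samples come from one Gaussian.

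### 1.3 Related Work

The frameworks of [TCK+22, AL22] need most of the points to agree. Below a majority, the earlier methods that we know rely on the structure of the domain. These are stable histograms for the equality predicate [KKMN09], private selection from lists or covers [AAL21, AAL25], and algorithms for the Euclidean 1-cluster problem [NSV16, NS18, GKM20]. In $\ell_2$, Ghazi, Kumar and Manurangsi [GKM20] approximate the radius to within any constant factor above one, which is better than our general bound. We follow their outline of reducing the dimension, clustering, and aggregating in the original space. Their first step is a data-independent projection, which general metric spaces do not admit.

Joint privacy originates in [KPRU14]. In our form it is the property proved for $\mathsf{zCDPFilter}$ in [TCK+22]. Aden-Ali, Sealfon, Smith, Steinke and Ullman [ASS+26] call it distributional node stability, and obtain it for bounded-degree subgraphs by a greedy algorithm with noisy cutoffs. Our procedure $\mathsf{Balance}$ is a fractional relative of theirs, and we likewise analyze it by fixing the coins of the deleted element. Without noise, it is a standard way to build a fractional matching (see [BHI15]). Non-private embeddings with logarithmic distortion go back to Bourgain [Bou85], and the expander obstruction to [LLR95]. Partitioning into clusters of a minimum size is the $r$-gather problem [AFK+06].

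Yu, Deng and Liu [YDL27, Lemma 2.7] obtain privacy by drawing one uniformly random realizable subset of a sample. Theorem 1.3 repeats a weighted version of such a draw until the data is exhausted, and shows that the repetitions do not accumulate privacy loss. Our analysis of $\mathsf{Carve}$ follows the private set cover argument of [GLM+10].

## 2 Preliminaries

### 2.1 Notation

A database is a vector $D=(x_1,\dots,x_n)$. For $C\subseteq[n]$ we write $D_C$ for the corresponding sub-database, and we call $C$ complete or friendly if $D_C$ is. The database $D_{-j}$ is obtained by deleting $x_j$, with the other elements keeping their indices. We call $D$ and $D_{-j}$ *neighboring*.

All databases have size at most a public bound $N\ge2$. Throughout, $1\le m\le N$, $r>0$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. We write $\|\cdot\|$ for the Euclidean norm and assume exact real arithmetic. The notation $\tilde O$ hides powers of $\log(Nd/(\beta\delta))$.

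### 2.2 Differential Privacy and Friendly Differential Privacy

We write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in T]\le e^\varepsilon\Pr[X'\in T]+\delta$ for every event $T$, and the same holds with $X$ and $X'$ exchanged.

**Definition 2.1.** An algorithm $\mathsf A$ is *$(\varepsilon,\delta)$-DP* if $\mathsf A(D)\approx_{\varepsilon,\delta}\mathsf A(D_{-j})$ for all $D$ and $j$. It is *$f$-friendly $(\varepsilon,\delta)$-DP* if this holds whenever $D$ is $f$-friendly. It is *silent* if it outputs $\bot$ on the empty database.

**Theorem 2.2 ([TCK+22, Theorem 4.11], with $\alpha=0$).** There is a polynomial-time algorithm $\mathsf{FriendlyCoreDP}$ that outputs a sub-database of its input and leaves $f$-complete inputs unchanged. If $\mathsf A$ is $f$-friendly $(\varepsilon,\delta)$-DP, then $\mathsf A\circ\mathsf{FriendlyCoreDP}$ is $\big(2(e^\varepsilon-1),\,2\delta e^{\varepsilon+2(e^\varepsilon-1)}\big)$-DP.

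In particular, friendly $(1/5,\delta/8)$-DP becomes $(1/2,\delta/2)$-DP.

### 2.3 Other Facts

**Fact 2.3 (Adaptive Gaussian composition [BS16]).** Consider two processes with $q$ rounds. Suppose that, given any history, the next outputs of both are spherical Gaussians with the same variance $\nu$ per coordinate, and that their means are at squared distance at most $2\nu/\sigma^2$. Then the transcripts are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-indistinguishable, where $\rho=q/\sigma^2$.

**Fact 2.4 (Subsampling [BBG18]).** Keeping each element independently with probability $\varepsilon/2$, and then running a $(1,\delta)$-DP algorithm, is $(\varepsilon,\delta)$-DP.

**Fact 2.5 (Concentration).** Let $U$ be an $R\times n$ matrix with independent uniform entries in $\{\pm R^{-1/2}\}$. For every fixed $z$, we have $0.95\|z\|\le\|Uz\|\le1.05\|z\|$ except with probability $2e^{-\Omega(R)}$ [Ach03]. Also, $\Pr[\|\mathcal N(0,I_R)\|>2\sqrt R]\le e^{-R/2}$.

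The following form of composition is proven in Appendix A.1.

**Lemma 2.6.** Let $\kappa(X)\approx_{\varepsilon,\delta}X'$ for some map $\kappa$. Let $\mathsf G,\mathsf G'$ be randomized maps with $\mathsf G(x)\approx_{\varepsilon',\delta'}\mathsf G'(\kappa(x))$ for every $x$ in the support of $X$. Then $\mathsf G(X)\approx_{\varepsilon+\varepsilon',\delta+\delta'}\mathsf G'(X')$.

## 3 Jointly Private Partitions

In this section we define the two properties that we need from a partition, and illustrate them in low-dimensional Euclidean space.

**Definition 3.1 (Joint privacy).** A *partitioner* maps a database to a random unordered partition $\Pi$ of its indices, whose parts are called *cores*. We obtain $\Pi_{-j}$ by deleting $j$ from its core, and dropping that core if it becomes empty. A *labeler* outputs a label $y_i$ for each index, and $y_{-j}$ omits the label of $j$. A partitioner or labeler $\mathsf F$ is *$(\varepsilon,\delta)$-jointly private* if
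$$\mathsf F(D)_{-j}\approx_{\varepsilon,\delta}\mathsf F(D_{-j})\qquad\text{for all }D\text{ and }j.$$

**Definition 3.2 (Gathering).** A partition is *$(m,t)$-gathering for $f$* if every $f$-complete set of at least $t$ indices intersects a core of size at least $m$.

Our example uses a fixed list of balls in $\mathbb R^R$. Let $Q_1,\dots,Q_T$ be the closed balls of radius $1/2$ centered at the points of $\frac1{2\sqrt R}\mathbb Z^R$ of norm at most $9/4$. This lattice has covering radius $1/4$. Hence every subset of the ball $B(0,2)$ of diameter at most $1/4$ lies in some $Q_s$. The lattice cells of the centers lie in $B(0,5/2)$, so comparing volumes gives $T\le(5\sqrt{2\pi e})^R\le21^R$.

> **Algorithm 3.3 ($\mathsf{Carve}$).**
>
> Input: $y_1,\dots,y_n\in\mathbb R^R\cup\{\bot\}$, and $m,\varepsilon,\delta$.
>
> Operation:
> 1. Let $\varepsilon_0=\varepsilon/(2\ln(e/\delta))$ and $\pi(z)=1/(1+e^{\varepsilon_0(5m/4-z)})$.
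> 2. For $s=1,\dots,T$: let $n_s$ be the number of unassigned indices $i$ with $y_i\in Q_s$, and sample $b_s\sim\mathrm{Bern}(\pi(n_s))$. If $b_s=1$, these indices (if any) form a core.
> 3. Make every remaining index a singleton core.

**Claim 3.4.** $\mathsf{Carve}$ is $(\varepsilon,\delta)$-jointly private, and each of its non-singleton cores consists of vectors at pairwise distance at most $1$. Except with probability $21^Re^{-\varepsilon_0m/4}$, every set of at least $3m/2$ input vectors in $B(0,2)$ of diameter at most $1/4$ meets a core of size at least $m$.

*Proof.* The bound on the cores holds by construction. Except with the stated probability, $b_s=0$ whenever $n_s\le m$, and $b_s=1$ whenever $n_s\ge3m/2$. Then all cores formed in Step 2 have more than $m$ elements. A set as in the claim lies in some $Q_s$. Either one of its elements is assigned before step $s$, or $n_s\ge3m/2$ and all of them are assigned at step $s$.

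For privacy, fix $j$. The partition of the other indices is the same function of $b=(b_1,\dots,b_T)$ with and without $j$. It therefore suffices to compare the laws $\mu$ and $\mu'$ of $b$ in these two executions.

Fix $b$, and let $n_s$ be the counts without $j$. Let $J$ be the set of steps $s$ with $y_j\in Q_s$, up to and including the first such step with $b_s=1$. The counts of the two executions differ only on $J$, where they differ by one. Hence
$$\frac{\mu(b)}{\mu'(b)}=\prod_{s\in J}\frac{e^{\varepsilon_0b_s}}{1+(e^{\varepsilon_0}-1)\pi(n_s)}\in\big[e^{-2\varepsilon_0W},\,e^{\varepsilon_0}\big],\qquad W=\sum_{s\in J:\,b_s=0}\pi(n_s).$$
Under $\mu'$, the running product of $(1-b_s)/(1-\pi(n_s))$ over $s\in J$ is a nonnegative martingale with mean one. Its maximum is at least $e^W$. By the maximal inequality, $\mu'[W>\ln(1/\delta)]\le\delta$. Outside this event the ratio is at least $e^{-\varepsilon}$, and it is always at most $e^\varepsilon$. ∎

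## 4 From Friendly to Standard Privacy Without a Majority

We present two partitioners: $\mathsf{BasicPartition}$ for arbitrary predicates (Section 4.1), and $\mathsf{MetricPartition}$, which runs in polynomial time (Section 4.2). We then combine them with friendly algorithms (Section 4.3).

### 4.1 Basic Partition

> **Algorithm 4.1 ($\mathsf{BasicPartition}$).**
>
> Input: A database $D$ of size $n$, a predicate $f$, and $\varepsilon,\delta$.
>
> Operation:
> 1. Let $\lambda=\varepsilon^2/(8\ln(1/\delta))$ and $S=[n]$.
> 2. While $S\neq\emptyset$: sample a nonempty $f$-complete $C\subseteq S$ with probability proportional to $\lambda^{|C|}$, make it a core, and remove it from $S$.

**Theorem 4.2.** $\mathsf{BasicPartition}$ is $(\varepsilon,\delta)$-jointly private, and its cores are $f$-complete. With probability at least $1-\beta$, its output is $(m,t)$-gathering for $f$, where
$$t=\left\lceil\lambda^{-1}\big(m\log_2(eN/m)+\log_2(2N/\beta)\big)\right\rceil.$$

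An extra element may affect every draw. However, its effect on a draw is proportional to its chance of being absorbed by that draw, and it is absorbed only once.

*Proof.* We start with utility. Sets of fewer than $m$ indices have total weight at most $(eN/m)^m$. While $S$ contains a complete set of size $t$, the total weight of all candidates is at least $(1+\lambda)^t-1\ge2^{\lambda t-1}$. So each such draw produces a core smaller than $m$ with probability at most $\beta/N$. If this never happens, all the small cores lie in a set that has no complete subset of size $t$.

For privacy, record the cores in the order in which they are drawn. Let $(C_1,\dots,C_\tau)$ be a possible outcome on $D_{-j}$. Subsets of complete sets are complete, so erasing $j$ from an outcome on $D$ always gives such a sequence.

Let $Z_i$ be the total weight of the candidates in draw $i$ on $D_{-j}$, and let $s_i=\lambda/Z_i$. Let $b_i$ indicate that $C_i\cup\{j\}$ is complete. Let $q_i$ be the probability that $b_i=1$ given $C_1,\dots,C_{i-1}$, in the execution on $D_{-j}$. If $j$ is present and still unassigned, the total weight is $Z_i(1+\lambda q_i+s_i)$.

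Consider the probability on $D$ that the sequence, with $j$ erased, begins with $C_1,\dots,C_i$. Divide it by the corresponding probability on $D_{-j}$, and write the ratio as $U_i+V_i$. Here $U_i$ accounts for executions in which $j$ is still unassigned just after $C_i$ is drawn, and $V_i$ for the others. Thus $U_0=1$ and $V_0=0$.

When $j$ is unassigned, there are three ways to continue consistently: draw $C_i$, draw $C_i\cup\{j\}$, or draw $\{j\}$ and then $C_i$. Therefore
$$U_i=\frac{U_{i-1}}{1+\lambda q_i+s_i},\qquad V_i=V_{i-1}+U_i(\lambda b_i+s_i).$$
Summing the increments, the likelihood ratio of the whole sequence is
$$\Lambda=U_\tau+V_\tau=1+\sum_{i\le\tau}\lambda U_i(b_i-q_i).$$

From now on, probabilities refer to the execution on $D_{-j}$. Since $U_i$ is determined by $C_1,\dots,C_{i-1}$, the summands are martingale differences, each at most $\lambda$ in absolute value. Using $\lambda q_iU_i\le U_{i-1}-U_i$, their conditional variances sum to at most
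$$\sum_i\lambda^2U_i^2q_i\le\lambda\sum_iU_i(U_{i-1}-U_i)\le\frac\lambda2\sum_i(U_{i-1}^2-U_i^2)\le\frac\lambda2.$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives $\mathbb E\,e^{\theta(\Lambda-1)}\le e^{\theta^2\lambda/2}$ whenever $|\theta|\le1/\lambda$. Taking $\theta=\varepsilon/\lambda\ge1$,
$$\mathbb E(\Lambda-e^\varepsilon)_+\le\mathbb E\,e^{\theta(\Lambda-1-\varepsilon)}\le e^{-\varepsilon^2/(2\lambda)}\le\delta.$$
Taking $\theta=-\varepsilon/(2\lambda)$,
$$\Pr[\Lambda<e^{-\varepsilon}]\le\Pr[\Lambda-1<-\varepsilon/2]\le e^{-\varepsilon^2/(8\lambda)}=\delta.$$
These two bounds give the two directions of indistinguishability. ∎

### 4.2 Metric Partition

We now assume that $\mathcal X$ is a (pseudo)metric space. For a sufficiently large absolute constant $c_1$, set
$$\eta=10^{-3},\qquad L=\lceil\log_{1+\eta}N\rceil,\qquad R=\lceil c_1\ln(N/\beta)\rceil,$$
$$\sigma^2=\frac{9(2L+4)\ln(2/\delta)}{\varepsilon^2},\qquad h=2+\frac2\eta\ln\frac N{\eta m}.$$

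Our first component rescales a kernel into a fractional matching with small entries.

> **Algorithm 4.3 ($\mathsf{Balance}$).**
>
> Input: A database $D$ and a symmetric kernel $w\colon\mathcal X^2\to[0,1]$.
>
> Operation:
> 1. Mark all indices *active*. Sample independent $\zeta_{i,a}\sim\mathcal N(0,\sigma^2/m)$ for all $i$ and $0\le a\le L$.
> 2. For $a=0,\dots,L$:
>    - Set $k_i=\min\{(1+\eta)^a/N,\,1/m\}$ for every active $i$.
>    - Let $M_{il}=w(x_i,x_l)\min\{k_i,k_l\}$ for all $i,l$, and let $\ell_i=\sum_lM_{il}$.
>    - Every active $i$ with $\ell_i+\zeta_{i,a}\ge1$ becomes *saturated* and stops being active.
> 3. Output $M$ and the set of saturated indices.

Call an index $i$ *calm* if $|\zeta_{i,a}|\le\eta$ for all $a$. The next claim assumes nothing about the other indices, which is important for privacy.

**Claim 4.4.** In every round, $M$ is symmetric and its entries are at most $1/m$. Let $i$ be calm. Then $\ell_i\le1+3\eta$ in every round. If $i$ ends saturated, then finally $\ell_i\ge1-\eta$. Otherwise, finally $k_i=1/m$.

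*Proof.* In round $0$ we have $\ell_i\le n/N\le1$. Entries grow by a factor of at most $1+\eta$ per round. If $i$ is active in a later round, its previous load was below $1+\eta$, so $\ell_i\le(1+\eta)^2\le1+3\eta$.

When $i$ becomes saturated, $\ell_i\ge1-\eta$. Its row never changes afterwards, because any $k_l$ that still grows is already at least $k_i$. An index that is active in round $L$ has $k_i=1/m$. ∎

We use $\mathsf{Balance}$ twice: once to create a signal, and once to remove the noise from it.

> **Algorithm 4.5 ($\mathsf{FriendlyEmbed}$).**
>
> Input: A database $D$, and $r,m,\varepsilon,\delta,\beta$.
>
> Operation:
> 1. Let $M$ be the matrix output by $\mathsf{Balance}$ for the kernel $e^{-\eta\,\mathrm{dist}(x,y)/r}$.
> 2. Let $P$ be the matrix output by $\mathsf{Balance}$ for the kernel $f_r$. Call the indices saturated in this step *embedded*.
> 3. Sample independent uniform $u_l\in\{\pm R^{-1/2}\}^R$. For every $i$, let $v_i=\sum_l\sqrt{M_{il}}\,u_l+\xi_i$, where $\xi_i\sim\mathcal N(0,\sigma^2I_R)$.
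> 4. Let $\bar v_l$ be $v_l$ clipped to norm $B=4\sigma\sqrt R$. For every $i$, let $y_i=\sum_lP_{il}\bar v_l+\xi'_i$, where $\xi'_i\sim\mathcal N(0,(\sigma^2B^2/m)I_R)$.
> 5. Label $i$ by $y_i$ if it is embedded, and by $\bot$ otherwise.

**Lemma 4.6.** Let $m\ge6\sigma^4R^2/\eta^2$. Then $\mathsf{FriendlyEmbed}$ is $(\varepsilon,\delta)$-jointly private, and the following hold with probability at least $1-\beta$.

1. *Coverage:* every $f_r$-complete set has fewer than $3m/2$ indices that are not embedded.
2. *Closeness:* embedded indices have $\|y_i\|\le2$, and embedded friends have $\|y_i-y_{i'}\|\le1/4$.
3. *Separation:* embedded indices with $\mathrm{dist}(x_i,x_{i'})>hr$ have $\|y_i-y_{i'}\|>1$.

*Proof.* Below, calm means calm in both calls to $\mathsf{Balance}$. A given index fails to be calm with probability at most
$$4(L+1)e^{-\eta^2m/(2\sigma^2)}\le4(L+1)e^{-3\sigma^2R^2}\le\frac{\beta\delta}{4N}.\tag{1}$$

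**Privacy.** Fix $j$. Condition on all the vectors $u_l$, and on all the noise variables of $j$, and assume that $j$ is calm.

Consider the transcript of the indices $i\ne j$. It consists of the noisy loads $\ell_i+\zeta_{i,a}$ of the active indices in each round of each call, then the $v_i$, and then the $y_i$. It has $2L+4$ rounds and determines the labels of these indices.

Given the history, the next round is a spherical Gaussian both on $D$ and on $D_{-j}$. Indeed, with its coins fixed, the state of $j$ is a deterministic function of the history. For $i,l\ne j$, the matrix entries depend only on $x_i,x_l,k_i,k_l$, so they agree in the two executions. The means therefore differ only by the terms with $l=j$.

By symmetry and Claim 4.4, column $j$ of the current matrix sums to at most $2$, whatever the history. Its entries are at most $1/m$. This gives the following bounds.

| Round | Squared distance between the means | Noise variance |
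|---|---|---|
| A round of Step 1 | $\sum_iM_{ij}^2\le2/m$ | $\sigma^2/m$ |
| A round of Step 2 | $\sum_iP_{ij}^2\le2/m$ | $\sigma^2/m$ |
| Step 3 | $\sum_iM_{ij}\le2$ | $\sigma^2$ |
| Step 4 | $B^2\sum_iP_{ij}^2\le2B^2/m$ | $\sigma^2B^2/m$ |

Fact 2.3 applies with $\rho=\varepsilon^2/(9\ln(2/\delta))$, so the transcripts are $(\varepsilon,\delta/2)$-indistinguishable. We now average over the conditioning. By (1), the event that $j$ is not calm adds at most $\delta/2$.

**Coverage.** By (1), all indices are calm with probability at least $1-\beta/4$. Condition on any such outcome of Steps 1 and 2. Two friends that are not embedded have $P_{il}=1/m$, and every row of $P$ sums to at most $1+3\eta$. So a complete set has at most $(1+3\eta)m$ such indices, which proves Item 1.

**The rows of $M$.** Let $k_l$ denote the final values in Step 1, let $w_{ll'}=e^{-\eta\,\mathrm{dist}(x_l,x_{l'})/r}$, and let $\psi_l=(\sqrt{M_{lp}})_p\in\mathbb R^n$. Then $\|\psi_l\|^2\le1+3\eta$. The triangle inequality gives $w_{l'p}\ge w_{ll'}w_{lp}$ and $w_{lp}w_{l'p}\le w_{ll'}$. Consequently,
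$$k_l\le k_{l'}\implies M_{l'p}\ge w_{ll'}M_{lp}\ \text{ for all }p,\tag{2}$$
$$\langle\psi_l,\psi_{l'}\rangle\le(N/m)\sqrt{w_{ll'}}.\tag{3}$$

Let $l$ be a friend of an embedded index $i$. We claim that
$$\|\psi_l\|^2\ge e^{-2\eta}(1-\eta)\ge1-3\eta.\tag{4}$$
This is clear if $l$ was saturated in Step 1. Otherwise $k_l=1/m$, the largest possible value. Every friend of $i$ is within distance $2r$ of $x_l$, and there are two cases.

- Some friend of $i$ was saturated in Step 1. Then (4) follows from (2), by comparing row $l$ with the row of that friend.
- No friend of $i$ was saturated in Step 1. Then each friend $p$ of $i$ has $M_{lp}\ge e^{-2\eta}/m$. There are at least $(1-\eta)m$ of them, since row $i$ of $P$ sums to at least $1-\eta$. Again (4) follows.

Now let $l,l'$ be friends of embedded indices, with $\mathrm{dist}(x_l,x_{l'})\le3r$. Assuming without loss of generality that $k_l\le k_{l'}$, we get from (2) and (4) that
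$$\langle\psi_l,\psi_{l'}\rangle\ge e^{-3\eta/2}\|\psi_l\|^2\ge1-5\eta.\tag{5}$$

**The noiseless embedding.** For embedded $i$, let $\phi_i=\sum_lP_{il}\psi_l$. The coefficients are supported on friends of $i$, and their sum lies in $[1-\eta,1+3\eta]$. If $i,i'$ are embedded friends, possibly equal, then (5) gives
$$1-7\eta\le(1-\eta)^2(1-5\eta)\le\langle\phi_i,\phi_{i'}\rangle\le(1+3\eta)^3\le1+10\eta.$$
Hence $\|\phi_i\|\le1.01$ and $\|\phi_i-\phi_{i'}\|\le\sqrt{34\eta}<0.19$.

If instead $\mathrm{dist}(x_i,x_{i'})>hr$, then every friend $l$ of $i$ and every friend $l'$ of $i'$ are more than $(h-2)r$ apart. By (3), $\langle\psi_l,\psi_{l'}\rangle\le\eta$. Hence $\langle\phi_i,\phi_{i'}\rangle\le2\eta$ and $\|\phi_i-\phi_{i'}\|\ge\sqrt{2-18\eta}>1.4$.

**The noise.** Let $U$ be the matrix with columns $u_l$, and let $e_i=\sum_lP_{il}\xi_l+\xi_i'$. The coins of Steps 3 and 4 are independent of $M$ and $P$. So $e_i$ is a spherical Gaussian with variance at most $\sigma^2(2+B^2)/m\le18\sigma^4R/m$ per coordinate.

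By Fact 2.5 and the choice of $R$, the following hold together with probability at least $1-\beta/2$:

- $U$ preserves the norms of all $\psi_l$, $\phi_i$ and $\phi_i-\phi_{i'}$ up to a factor $1\pm0.05$;
- $\|\xi_l\|\le2\sigma\sqrt R$ for all $l$;
- $\|e_i\|\le\sqrt{72\sigma^4R^2/m}<0.01$ for all $i$.

In this case $\|v_l\|=\|U\psi_l+\xi_l\|\le B$, so nothing is clipped and $y_i=U\phi_i+e_i$. Thus $\|y_i\|\le2$. Embedded friends are at distance at most $1.05\cdot0.19+0.02<1/4$. The pairs in Item 3 are at distance at least $0.95\cdot1.4-0.02>1$. ∎

**Definition 4.7.** $\mathsf{MetricPartition}$ runs $\mathsf{FriendlyEmbed}$ with parameters $(r,m,\varepsilon/2,\delta/2,\beta/2)$, and then runs $\mathsf{Carve}$ on the labels with parameters $(m,\varepsilon/2,\delta/2)$.

**Theorem 4.8.** There is an absolute constant $c$ such that the following holds whenever
$$m\ge m_0(\varepsilon,\delta,\beta):=c\,\varepsilon^{-4}\ln^2(N)\ln^2(N/\beta)\ln^2(1/\delta).$$
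$\mathsf{MetricPartition}$ is $(\varepsilon,\delta)$-jointly private and runs in time $\mathrm{poly}(N/\beta)$, given the pairwise distances. With probability at least $1-\beta$, its output is $(m,3m)$-gathering for $f_r$ and all its cores have diameter at most $hr=O(r\log(2N/m))$.

*Proof.* For large $c$, the assumption on $m$ implies that of Lemma 4.6, and also $21^Re^{-\varepsilon_0m/4}\le\beta/2$. Privacy follows from Lemma 2.6. We take $X$ to be the labels, $\kappa(y)=y_{-j}$, $\mathsf G(y)=\mathsf{Carve}(y)_{-j}$ and $\mathsf G'=\mathsf{Carve}$.

Assume the conclusions of Lemma 4.6 and Claim 3.4. Two indices in the same core have labels at distance at most $1$, so by separation their points are at distance at most $hr$. By coverage, a complete set of $3m$ indices has at least $3m/2$ embedded indices. By closeness, their labels lie in $B(0,2)$ and have diameter at most $1/4$. Hence they meet a core of size at least $m$.

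The embedding takes $O(n^2(L+R))$ operations, and $\mathsf{Carve}$ scans $21^R=\mathrm{poly}(N/\beta)$ balls. ∎

### 4.3 Paradigm for DP

Say that a partition *serves* a point $x$ if $x$ has a friend in a core of size at least $m$.

**Theorem 4.9 (Paradigm).** In each case below there is an $(\varepsilon,\delta)$-DP algorithm that partitions a subsample of its input $D$ into cores. With probability at least $1-\beta$ over this partition, it serves every $x\in D$ that has at least $t$ friends in $D$, and the output is the multiset of non-$\bot$ results of running $\mathsf A$ independently on each core.

1. *Any predicate $f$.* The algorithm $\mathsf A$ is silent and $f$-friendly $(1/5,\delta/8)$-DP. The cores are $f$-friendly, and
$$t=O\big(\varepsilon^{-1}\log(1/\delta)\,(m\log(2N/m)+\log(N/\beta))\big).$$
2. *The predicate $f_r$ in a metric space.* Here $m\ge m_0(1/2,\delta/2,\beta/2)$, and $\mathsf A$ is silent and $f_{2hr}$-friendly $(1/5,\delta/8)$-DP. On the event above the cores have diameter at most $2hr$, and $t=12m/\varepsilon$. Apart from the calls to $\mathsf A$, the running time is $\mathrm{poly}(N/\beta)$.

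The proof uses the following lemma.

**Lemma 4.10.** Let $\mathsf F$ be an $(\varepsilon,\delta)$-jointly private partitioner whose cores are always $f$-friendly. Let $\mathsf A$ be silent and $f$-friendly $(\varepsilon',\delta')$-DP. Then releasing the multiset of non-$\bot$ values among $\mathsf A(D_C)$, $C\in\mathsf F(D)$, is $(\varepsilon+\varepsilon',\delta+\delta')$-DP.

*Proof.* Fix a partition $\Pi$ in the support of $\mathsf F(D)$, and let $C$ be the core of $j$. The calls to $\mathsf A$ under $\Pi$ and under $\Pi_{-j}$ are the same, except that $D_C$ is replaced by $D_{C\setminus\{j\}}$. This description is valid even if $C=\{j\}$, because a call on the empty database contributes nothing. Since $D_C$ is friendly, the two multisets are $(\varepsilon',\delta')$-indistinguishable. Now apply Lemma 2.6 with $\kappa(\Pi)=\Pi_{-j}$. ∎

*Proof of Theorem 4.9.* In both cases we keep each element with probability $\varepsilon/2$, and run a partitioner with parameters $(1/2,\delta/2,\beta/2)$.

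In Case 1, we use $\mathsf{BasicPartition}$ for the predicate "$x$ and $y$ have a common friend in $\mathcal X$". Its complete sets are exactly the $f$-friendly sets, so Lemma 4.10 applies.

In Case 2, we use $\mathsf{MetricPartition}$ at scale $2r$, and replace $\mathsf A$ by $\mathsf A\circ\mathsf{FriendlyCoreDP}$ for the predicate $f_{2hr}$. By Theorem 2.2, this algorithm is silent and $(1/2,\delta/2)$-DP, so Lemma 4.10 applies with the predicate that is identically one. It agrees with $\mathsf A$ on cores of diameter at most $2hr$.

In both cases the computation on the subsample is $(1,\delta)$-DP, and Fact 2.4 gives the privacy claim.

For utility, let $t_0$ be the gathering threshold of the partitioner, and set $t=4t_0/\varepsilon$. The friends of a point form a complete set for the predicate given to the partitioner. By a Chernoff bound, a point with $t$ friends keeps fewer than $t_0$ of them with probability at most $e^{-t_0/4}\le\beta/(2N)$. The claim follows from a union bound and Theorem 4.2 or 4.8. ∎

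### 4.4 Comparison Between the Partitions

$\mathsf{BasicPartition}$ loses a logarithmic factor in the size of the cores. For complete cores, such a loss is forced by privacy.

**Proposition 4.11.** Let $\mathsf F$ be a partitioner that sees only the matrix $(f(x_i,x_l))_{i,l}$. Suppose that for every $f$ it is $(\varepsilon,\delta)$-jointly private and outputs only $f$-complete cores. Let $N=qs$ with $s$ larger than an absolute constant, and let $\varepsilon\ge s^{-1/20}$ and $\delta\le1/s$. Then some input has a complete set of size $q\lfloor\ln(s)/(10\varepsilon)\rfloor$, and yet with probability at least $1/2$ no core has more than $18q$ elements.

Its running time is also unlikely to be made polynomial. The largest core approximates the maximum clique within a logarithmic factor, which is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [Hås99].

$\mathsf{MetricPartition}$ loses only a constant factor in size, and a logarithmic factor in diameter. The latter is optimal for the embedding step, even without privacy and in any dimension.

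**Proposition 4.12.** For every $m$ and all large $k$ there is a metric database of size $N=2mk$ on which every labeling that satisfies Items 1–3 of Lemma 4.6 has $h=\Omega(\log(N/m))$.

Both propositions are proven in Appendix A.

## 5 Applications

We apply Theorem 4.9 to averaging (Section 5.1) and to covariance matrices (Section 5.2). If the value of $m$ chosen in a proof exceeds $N$, the corresponding statement is vacuous.

### 5.1 Averaging

**Theorem 5.1.** For some $t=\tilde O(\sqrt d/\varepsilon)$ there is an $(\varepsilon,\delta)$-DP algorithm that, given $r$ and points in $\mathbb R^d$, outputs a list of centers in time $\mathrm{poly}(Nd/\beta)$. With probability at least $1-\beta$, every input point that has $t$ input points within $\ell_\infty$ distance $r$ is within $\ell_\infty$ distance $O(r\log N)$ of a center.

*Proof.* Let $\Delta=2hr$, and let $c'$ be a large constant. On input $C$, algorithm $\mathsf A$ outputs $\bot$ if $C$ is empty or if $|C|+\mathrm{Lap}(10)<3m/4$. Otherwise it outputs the average of $C$, plus Gaussian noise of standard deviation $c'\Delta\sqrt{d\ln(1/\delta)}/m$ in each coordinate.

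We check that $\mathsf A$ is $f_\Delta$-friendly $(1/5,\delta/8)$-DP. If $|C|\le m/2$, then on both $C$ and $C_{-j}$ it outputs $\bot$ except with probability $e^{-m/40}$. If $|C|>m/2$ and $C$ is friendly, then $C$ has Euclidean diameter at most $2\Delta\sqrt d$. The two averages are then within $4\Delta\sqrt d/m$ of each other, and we compose the Laplace and Gaussian mechanisms.

Take $m$ to be a large constant times $m_0(1/2,\delta/2,\beta/4)+\sqrt{d\ln(1/\delta)\ln(Nd/\beta)}$, so that in particular $e^{-m/40}\le\delta/8$. Apply Case 2 of Theorem 4.9 with $\beta/2$. With probability at least $1-\beta/2$, every core of size at least $m$ passes the test and receives noise of $\ell_\infty$ norm at most $\Delta$. Every served point is then within $r+2\Delta$ of a center. ∎

With unbounded running time, we can use Case 1 with $\Delta=r$. The cores then have diameter at most $2r$, and the distance to a center improves to $4r$.

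### 5.2 Covariance Matrices

On positive definite $d\times d$ matrices, consider the Thompson metric
$$\mathrm{dist}(\Sigma,\Sigma')=\min\{z\ge0:\ e^{-z}\Sigma\preceq\Sigma'\preceq e^z\Sigma\}.$$
The predicate $\mathsf{matrixDist}_{0.1}$ of [AL22, TCK+22] is exactly $f_{\ln1.1}$.

We use the algorithm $\mathsf{FriendlyCovariance}$ from [TCK+22, Appendix A], which is based on [AL22], with privacy parameters $(1/5,\delta/8)$. It is silent and $f_{\ln1.1}$-friendly DP. Given at least $\tilde O(d)$ matrices, it outputs a matrix within distance $\ln(31/30)$ of their average, with probability at least $1-\beta/(2N)$.

**Theorem 5.2.** For some $t=\tilde O(d/\varepsilon)$ and $r=\Omega(1/\log N)$ there is an $(\varepsilon,\delta)$-DP algorithm that, given positive definite matrices, outputs a list of matrices in time $\mathrm{poly}(Nd/\beta)$. With probability at least $1-\beta$, for every input $\Sigma$ that has $t$ inputs within distance $r$, the list contains a matrix $\widehat\Sigma$ with $\Sigma/1.3\preceq\widehat\Sigma\preceq1.3\,\Sigma$.

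*Proof.* Apply Case 2 of Theorem 4.9 with $\beta/2$, a large enough $m=\tilde O(d)$, and $r=\ln(1.1)/(2h)$. Balls in this metric are convex, so the average of a core is within $\ln1.1$ of each of its members. A served matrix is therefore within $r+\ln1.1+\ln(31/30)<\ln1.3$ of an output. ∎

The application in Section 1.2.2 follows by letting each user contribute an empirical covariance matrix. With $O((d+\log(N/\beta))\log^2N)$ samples per user, standard concentration puts all these matrices within distance $r/2$ of the true ones, with probability at least $1-\beta$.

## 6 Conclusion

We showed that friendly algorithms can be used without a majority. In any metric space, a private algorithm for a single cluster gives an efficient private algorithm for all dense clusters, at the cost of a logarithmic factor in the diameter.

Our results are theoretical. The constants, the polylogarithmic threshold and the exponent in the running time are large, and we report no experiments. Proposition 4.12 limits only the embedding. We do not know whether some other polynomial-time jointly private partitioner achieves diameter $O(r)$ in every metric space.

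## A Missing Proofs

### A.1 Proving Lemma 2.6

Integrating over level sets, every $[0,1]$-valued function $\varphi$ satisfies $\mathbb E\varphi(\kappa(X))\le e^\varepsilon\mathbb E\varphi(X')+\delta$, and the same holds in the other direction. Fix an event $T$, and let $g(y)=\Pr[\mathsf G'(y)\in T]$. Then
$$\Pr[\mathsf G(X)\in T]\le\mathbb E\min\{1,e^{\varepsilon'}g(\kappa(X))\}+\delta'\le e^{\varepsilon+\varepsilon'}\mathbb Eg(X')+\delta+\delta'.$$
In the other direction,
$$\mathbb Eg(X')\le\mathbb E(g(X')-\delta')_++\delta'\le e^\varepsilon\,\mathbb E(g(\kappa(X))-\delta')_++\delta+\delta'\le e^{\varepsilon+\varepsilon'}\Pr[\mathsf G(X)\in T]+\delta+\delta'.\qquad∎$$

### A.2 Proving Proposition 4.11

Let $p=s^{-1/2}$ and $k=\lfloor\ln(s)/(10\varepsilon)\rfloor$. For large $s$ we have $2\le k\le s^{0.1}$. We build a random friendship graph from $q$ independent blocks. Each block is a copy of $G(s,p)$ with a clique planted on $k$ uniformly random vertices. Vertices of different blocks are always friends, so the planted vertices form a complete set of size $qk$.

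For $s'\le s$, the graph $G(s',p)$ contains a $7$-clique with probability at most $s^7p^{21}=s^{-3.5}$. Its expected clique number is therefore at most $7$.

Fix a block, pick a uniformly random pair $\{a,b\}$ of its planted vertices, and delete the other $k-2$. What remains of the block is $G(s',p)$, with $s'=s-k+2$, in which a uniformly random pair $\{a,b\}$ is conditioned to be an edge.

Without this conditioning, the expected number of pairs in the block that share a core is at most $s'(7-1)/2=3s'$, and every such pair is an edge. So after the deletion, $a$ and $b$ share a core with probability at most
$$\frac{3s'}{p\binom{s'}2}\le12s^{-1/2}.$$
Applying joint privacy $k-2$ times, the same probability before the deletion is at most
$$e^{\varepsilon k}\big(12s^{-1/2}+k\delta\big)\le13s^{-0.4}.$$

Let $Y$ be the number of planted pairs of the block that share a core. Then $\mathbb EY\le13k^2s^{-0.4}\le1$. Every core contains at most $1+Y$ planted vertices of the block. It contains at most $\omega$ of the other vertices, where $\omega$ is their clique number and $\mathbb E\omega\le7$.

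Summing over the blocks, the largest core has expected size at most $9q$. This bound holds for some fixed graph, and Markov's inequality completes the proof. ∎

### A.3 Proving Proposition 4.12

For large $k$ there is a $20$-regular graph on $k$ vertices whose normalized second eigenvalue is at most $1/2$ [Fri08]. Take its shortest-path metric, let $r=1$, and place $2m$ points on every vertex.

By coverage, every vertex $u$ has an embedded point. Let $y_u$ be the label of one of them. By the spectral gap and closeness, independent uniform vertices $u,v$ satisfy
$$\mathbb E_{u,v}\|y_u-y_v\|^2\le2\,\mathbb E_{u\sim v}\|y_u-y_v\|^2\le1/8,$$
where $u\sim v$ denotes a uniformly random edge. So at least $7/8$ of the pairs have $\|y_u-y_v\|\le1$. By separation, these pairs are at distance at most $h$. A ball of radius $h$ contains at most $20^{h+1}$ vertices, and hence $20^{h+1}\ge7k/8$. ∎
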